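# An output bias stops shallow ReLU networks from fitting orthogonal inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** On orthogonal inputs, gradient flow from small initialisation trains one-hidden layer ReLU networks to zero square loss at logarithmic width, and to a minimum norm interpolator at exponential width. These results concern networks without an output bias. We show that both fail once this single parameter is trained. For skewed labels, all examples in an explicit band of labels become permanently inactive on every neuron. This holds at all widths from logarithmic to exponential, for gradient flow and for gradient descent with small steps. The initialisation need only be smaller than the smallest interpolator by a polylogarithmic factor, and the fraction of lost examples can be arbitrarily close to one. Under the initialisation assumption of the minimum norm theorem, interpolation fails for all but a vanishing fraction of label vectors.

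## 1 Introduction

Orthogonal inputs are one of the few settings in which the training of ReLU networks is understood from start to finish. The models analysed there have no constant term in the output layer, although practical networks usually have one. A bias in the hidden layer can be absorbed into the inputs, but an output bias cannot. We show that this omission is essential to the existing theory.

**Global convergence on orthogonal inputs.** Boursier, Pillaud-Vivien and Flammarion (2022) prove that gradient flow from vanishing initialisation reaches a minimum norm interpolator. Their assumption on the initialisation requires a width exponential in the number $n$ of examples. Dana et al. (2025) show that width of order $\ln n$ suffices for zero loss. Town et al. (2026) describe the saddles visited at such widths and bound the final norm within a constant factor of the minimum. In all these works, every example is eventually fitted.

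**Failures of convergence.** The closest negative result is due to Boursier and Flammarion (2025). They give three points in the plane on which networks of any width converge to a linear least squares fit. They trace this to a loss of the diversity of directions on which mean field arguments rely (Chizat and Bach, 2018). Other failures are known for univariate data (Holzmüller and Steinwart, 2022) and for samples much larger than the dimension (Boursier and Flammarion, 2024). These examples all have linearly dependent inputs. To our knowledge, no such failure was known for wide shallow networks on linearly independent inputs.

**Dynamics of training.** Our argument starts from early alignment (Maennel et al., 2018). Boursier et al. (2022) observed that, during this phase, each neuron switches off on the labels of the opposite sign. With an output bias $b$, the relevant sign is that of $y_k-b$, and $b$ moves. A label that $b$ crosses is discarded first by the positive neurons and then by the negative ones.

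### 1.1 Main contributions

- We identify a band of labels that is lost at every width between $K\ln n$ and $e^{n/K}$ (Theorem 1).
- We show that the initialisation assumption of Boursier et al. (2022) does not restore convergence, however wide the network (Theorem 2 and Corollary 1).
- We control the nonlinear phase through a gradient inequality (Lemma 4) that does not require knowing which saddles are visited. One proof thus covers mean field and vanishing initialisations.

### 1.2 Notations

We write $[n]=\{1,\dots,n\}$ and $z_\pm=\max(\pm z,0)$. For $v\in\mathbb R^n$, let $\langle v\rangle=\frac1n\sum_kv_k$ and $\|v\|_n=\langle v^2\rangle^{1/2}$. Operations on such vectors are coordinatewise, and $\mathbf 1_U$ is the indicator of $U$. The Euclidean product and norm are $w\cdot x$ and $\|w\|$. Proofs are in the Appendix.

## 2 Setup and preliminaries

### 2.1 Network and training loss

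**Model.** With $\sigma(z)=z_+$ and $\theta=(a,W,b)$, let
$$h_\theta(x)=b+\sum_{j=1}^m a_j\sigma(w_j\cdot x),\qquad L(\theta)=\frac1{2n}\sum_{k=1}^n r_k^2,\qquad r_k=y_k-h_\theta(x_k).$$

**Assumption 1.** The labels are centred, $\langle y\rangle=0$. For some $\kappa\ge1$, the inputs $x_k\in\mathbb R^d$ satisfy $x_k\cdot x_l=(n/\kappa^2)\mathbf 1_{k=l}$.

Orthonormal inputs have $\kappa=\sqrt n$. Whitened inputs have $\kappa=1$ (Section 3.2).

**Gradient descent and gradient flow.** Gradient descent is the iteration $\theta\leftarrow\theta-\eta\nabla L(\theta)$, with the usual choice $\sigma'(0)=0$. By orthogonality, a pre-activation $w_j\cdot x_k$ that becomes non-positive never moves again.

Accordingly, a *gradient flow* is an absolutely continuous solution of
$$\dot a_j=\frac1n\sum_kr_k\sigma(w_j\cdot x_k),\qquad \dot w_j=\frac{a_j}n\sum_k\mathbf 1_{t<\tau_{jk}}r_kx_k,\qquad \dot b=\langle r\rangle, \tag{1}$$
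for some switching times $\tau_{jk}\in[0,\infty]$. We require that $w_j\cdot x_k\ge0$ before $\tau_{jk}$, that $w_j\cdot x_k\le0$ from $\tau_{jk}$ on, and that $\tau_{jk}=0$ if $w_j^0\cdot x_k\le0$. Taking for $\tau_{jk}$ the first time at which $w_j\cdot x_k\le 0$ gives the convention of Dana et al. (2025) and Town et al. (2026).

Example $k$ *dies* if $\tau_{jk}<\infty$ for every $j$. For gradient descent, this means that all its pre-activations become non-positive. The network predicts the same value $b$ on all dead examples. So if a set $B$ of examples with mean label $\bar y_B$ dies, then from some time on
$$L(\theta)\ge\frac1{2n}\sum_{k\in B}(y_k-\bar y_B)^2. \tag{2}$$

### 2.2 Preliminary properties and initialisation

We keep the initialisation of Boursier et al. (2022) and start the bias at zero:
$$w_j^0=\lambda g_j,\qquad a_j^0=s_j\|w_j^0\|,\qquad b^0=0. \tag{3}$$
Here $\lambda>0$, and the $g_j\sim\mathcal N(0,I_d)$ and the uniform signs $s_j$ are independent. The flow preserves $|a_j|=\|w_j\|$ (Du et al., 2018). Since the loss decreases, $|\dot a_j|\le C|a_j|$, so $a_j$ keeps the sign $s_j$. We call neuron $j$ positive or negative accordingly.

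The next lemma reduces gradient descent to gradient flow.

**Lemma 1.** *If an example dies along every gradient flow started at $\theta^0$, then it dies along gradient descent started at $\theta^0$ for every small enough step size.*

Theorem 2 uses the following condition, which is Assumption 3 of Boursier et al. (2022). Its probability tends to one as $m\to\infty$.

**Assumption 2.** At initialisation, some positive neuron is active on all positive labels, and some negative neuron is active on all negative labels.

## 3 Failure of convergence

### 3.1 Main results

Let $Y$ be a bounded random variable with law $\pi$ such that
$$\mathbb EY=0,\qquad \pi(\{0\})=0,\qquad \mathbb EY_+^2>\mathbb EY_-^2,$$
and set $\beta=\mathbb E[Y\mid Y<0]$. The opposite strict inequality is covered by changing all signs.

**Theorem 1.** *For every $\varepsilon>0$ there is $K=K(\pi,\varepsilon)$ with the following property. Let the labels be $n\ge K$ independent copies of $Y$, centred by their empirical mean. Suppose that Assumption 1 holds and*
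$$K\ln n\le m\le e^{n/K}.$$
*With probability at least $1-1/n$, for every $\lambda$ such that*
$$\|\theta^0\|^2\le \kappa\,(\ln mn)^{-K}, \tag{4}$$
*all examples with $\beta+\varepsilon\le y_k\le-\varepsilon$ die. This holds along every gradient flow, and along gradient descent for every small enough step size.*

If the support of $\pi$ has two points in $(\beta,0)$ and $\varepsilon$ is small, then (2) bounds the loss below by a constant independent of $n$, $m$ and $\lambda$, with high probability.

The second result has no upper bound on the width.

**Theorem 2.** *Fix data satisfying Assumption 1, with non-zero labels and $\gamma:=\|y_+\|/\|y_-\|>1$. Let $\beta$ be the mean of the negative labels. For every $m$ and almost every draw $(g_j,s_j)_j$ satisfying Assumption 2, there is $\lambda^*>0$ such that, for $\lambda\le\lambda^*$, every example with $\beta<y_k<0$ and*
$$\Big(\sum_{l:\ y_k\le y_l<0}y_l^2\Big)^{1/2}<(\gamma-1)(y_k-\beta) \tag{5}$$
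*dies. This holds along every gradient flow, and along gradient descent for every small enough step size.*

Condition (5) is typically met even for symmetric label distributions.

**Corollary 1.** *Let $y$ be a standard Gaussian vector of $\mathbb R^n$, centred by its empirical mean. With probability tending to one as $n\to\infty$, Theorem 2 applies to $y$ or to $-y$, and two distinct labels satisfy (5). In the setting of that theorem, the loss then does not tend to zero.*

**Sketch of proof.** While the network is small, $b\approx0$ and the positive neurons switch off on the negative labels. The positive neurons grow faster, so they fit the positive labels while the negative neurons are still negligible. The bias alone then has to fit the negative labels, and it settles at their mean $\beta$. The labels in $(\beta,0)$ now lie above the prediction, so the negative neurons switch off on them too.

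The main difficulty is to show that $b$ reaches $\beta$ in time. Neurons rotate as $b$ moves, and depending on $\lambda$ they grow together or one after another.

### 3.2 Discussion

**The role of the bias.** The data are easy to fit, since one neuron and the bias suffice to interpolate. If $b$ is frozen at zero, the flows of Theorem 1 reach zero loss with high probability (Remark 1). Training $b$ thus turns a guarantee at width of order $\ln n$ into a failure that persists up to width $e^{n/K}$.

**Whitened data.** Take any $n$ affinely independent inputs, centre them, and whiten them on their span. Their Gram matrix is $nI_n-\mathbf 1\mathbf 1^\top$. Appending the constant coordinate that carries the hidden biases turns it into $nI_n$. Our results therefore apply to the standard architecture, with biases in both layers, on every such dataset.

**Scale of initialisation.** Every interpolator satisfies $\|y\|_n\le\sum_j|a_j|\|w_j\|/\kappa$, hence $\|\theta\|^2\ge2\kappa\|y\|_n$. Condition (4) is only a power of $\ln mn$ below this bound. For orthonormal inputs, polynomial width and large $n$, it includes the mean field scale $\lambda=(md)^{-1/2}$.

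**Limitations.** We use exact orthogonality. The constant $K$ is not explicit, and both $\lambda^*$ and the admissible step size depend on the draw. We do not prove that the examples outside the band are fitted. Finally, the differential equation with $\sigma'(0)=0$ can have further solutions, in which a pre-activation rests at zero against the gradient and later leaves it. These are not limits of gradient descent, and we do not cover them.

## 4 Fine dynamics description

### 4.1 Additional notations

From now on, time is measured in units of $\kappa$. Set
$$\alpha_j=|a_j|/\sqrt\kappa,\qquad u_{jk}=\sqrt\kappa\,\sigma(w_j\cdot x_k),\qquad f^\pm=\sum_{s_j=\pm1}\alpha_ju_j .$$
Then $r=y-b-f^++f^-$, and (1) becomes
$$\dot\alpha_j=s_j\langle ru_j\rangle,\qquad \dot u_{jk}=s_j\alpha_jr_k\mathbf 1_{t<\tau_{jk}},\qquad \dot b=\kappa\langle r\rangle . \tag{6}$$
The loss decreases at the rate
$$\mathcal D=\kappa\langle r\rangle^2+\sum_j\dot\alpha_j^2+\sum_j\alpha_j^2\,\|r\mathbf 1_{\{k:\,t<\tau_{jk}\}}\|_n^2 .$$

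We track the size of the neurons through
$$A_j(t)=\int_0^t\alpha_j,\qquad M_j(t)=\max_{[0,t]}\alpha_j,\qquad \mu_\pm=\sum_{s_j=\pm1}M_j^2,\qquad \mu=\mu_++\mu_- .$$
Note that $\mu(0)=\|\theta^0\|^2/(2\kappa)$. The initialisation enters through
$$\Lambda=-\tfrac12\ln\mu(0),\quad I_j=\{k:u_{jk}(0)>0\},\quad \rho_j=\|(s_jy)_+\mathbf 1_{I_j}\|_n,\quad R=2\vee\max_{j,k}\frac{u_{jk}(0)}{\alpha_j(0)} .$$

To treat both theorems together, we consider a sequence of instances. Each consists of data satisfying Assumption 1, an initial point of the form (3), and a flow. The sequence is *regular* if, for some constants $c>0$ and $\rho_+>\rho_->0$, the following hold.

- **(H1)** The labels are uniformly bounded, and their empirical law converges weakly to a law $\pi$ with $\pi(\{0\})=0$.
- **(H2)** $\Lambda\to\infty$ and $\ln R=o(\Lambda)$. Either $R$ is bounded or $\min_j\rho_j\ge c$.
- **(H3)** Every neuron satisfies $\rho_j\le\rho_{s_j}+o(1)$ and $\|u_j(0)\mathbf 1_{s_jy<c}\|_n^2\le(1-c^2)\alpha_j(0)^2$. Here $\rho_{s_j}$ is $\rho_+$ or $\rho_-$ according to the sign.
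- **(H4)** For every $U\subseteq[n]$, there is a set $J$ of positive neurons with $\sum_{j\in J}\alpha_j(0)^2\ge c\mu(0)$, each satisfying $\rho_j\ge\rho_+-o(1)$ and $\|y_+\mathbf 1_{U\cap I_j}\|_n\ge c\|y_+\mathbf 1_U\|_n$.

The lemmas below concern a regular sequence and hold for all but finitely many of its terms. The $o(\cdot)$ terms are uniform in $j,k,U,t$. Constants $C$ do not depend on the fixed parameters $\xi,\zeta,\varepsilon$.

Let $\beta$ be the mean of $\pi$ conditioned on $(-\infty,0)$. For a fixed $\xi\in(0,1)$, put
$$\delta=\Lambda^{-1/2},\qquad P=\{k:y_k\ge\delta\},\qquad N=\{k:y_k\le-\delta\},\qquad T_\pm=(1-\xi)\Lambda/\rho_\pm .$$

### 4.2 Training dynamics

**Neurons discard labels of the opposite sign.** At first the residuals are close to the labels.

**Lemma 2 (First phase).**

1. *On $[0,T_+]$, we have $\mu\le e^{-\xi\Lambda}$ and $|b|+f_k^++f_k^-\le\delta/4$ for all $k$.*
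2. *If $k\in I_j$ and $s_jy_k\ge\delta$, then $\tau_{jk}>T_+$.*
3. *If $\rho_j\ge\rho_+-o(1)$, then $A_j(T_+)\ge\alpha_j(0)e^{(1-\xi)\Lambda-o(\Lambda)}$.*
4. *There is $t_1=o(\Lambda)$ such that $u_{jk}(0)\le\delta A_j(t_1)/2$ for all $j,k$, and $\tau_{jk}\le t_1$ whenever $s_jy_k\le-\delta$.*

**Negative neurons wait.** They remain small well after $T_+$.

**Lemma 3.** *On $[0,T_-]$, we have $|b|\le C$ and $b_++f_k^-\le\delta/4$ for all $k$. On this interval, every negative neuron satisfies $\alpha_j(t)\le\alpha_j(0)e^{\rho_jt+o(\Lambda)}$.*

After $t_1$, $f^+$ vanishes on $N$. Lemmas 2 and 3 therefore give, on $[0,T_-]$,
$$|r_k-(y_k-b)|\le\delta/4\quad\text{if }k\in N, \tag{7}$$
$$r_k\ge y_k/4\quad\text{if }k\in P\text{ and }f_k^+\le y_k/2. \tag{8}$$

**The bias moves to $\beta$.** Say that $k\in P$ is *reached* at time $t$ if $f_k^+(s)\ge y_k/2$ for some $s\le t$. The prediction on a reached example could fall again if neurons shrink. Replacing each output weight by its running maximum gives a quantity that stays large.

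**Lemma 4 (Gradient inequality).** *Let $G=\sum_{s_j=1}M_ju_j$. For $t\le T_-$, we have $G\ge f^+$, $G_k\ge y_k/2$ for every reached $k$, and*
$$\langle|r|G\rangle^2\le\mu\,\mathcal D .$$

This plays the role of a Polyak–Łojasiewicz inequality. Its constant degrades, but $\mu$ grows at most linearly, so $\int dt/\mu$ diverges. That suffices to locate the bias.

**Lemma 5 (Second phase).** *For every fixed $\varepsilon>0$,*
$$|b(t)-\beta|\le\varepsilon\qquad\text{for all }t\in\Big[\frac{(1+\varepsilon)\Lambda}{\rho_+},\ \frac{(1-\varepsilon)\Lambda}{\rho_-}\Big].$$

**The band dies.** During this interval, the labels between $\beta$ and $0$ have positive residuals. A negative neuron that is also active on lower labels keeps growing, and it drops the labels of the band.

**Lemma 6 (Third phase).** *Fix $\varepsilon,c'>0$. If $\beta+\varepsilon\le y_k\le-\delta$, and $j$ is a negative neuron with $\|(y_k-y)_+\mathbf 1_{I_j}\|_n\ge c'$, then $\tau_{jk}<\infty$.*

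## 5 Examples

**A quarter of the data.** Let $Y=X-1/3$, where $X$ has density $2(1-x)$ on $[0,1]$. Then $\mathbb EY_+^2=16/486$ and $\mathbb EY_-^2=11/486$. The band is $7/45<X<1/3$, which has mass $544/2025\approx27\%$.

**Almost all the data.** For $0<p<1/3$, put mass $p$ at $1$, mass $2p$ at $-(1+3p)/4$, and mass $1-3p$ uniformly on $[-p,0]$. This law is centred, $\mathbb EY_-^2<p=\mathbb EY_+^2$, and $\beta=-p/(1-p)<-p$. The band has mass at least $1-3p$.

**Five points.** For $y=(25,-11,-11,-2,-1)$, we have $\beta=-25/4$ and $\gamma=25/\sqrt{247}>1.59$. The last two labels satisfy (5). In the setting of Theorem 2, the loss of the flow never falls below $1/20$, whatever the width.

## 6 Conclusion and perspectives

The convergence and implicit bias theorems for orthogonal inputs do not extend to networks with an output bias. The failure affects typical labels, and for skewed labels it affects a constant fraction of the data. It remains open whether the band $(\beta,0)$ is exactly the set of lost labels, and how much correlation between the inputs is needed to revive them.

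# Appendix

## A Main proofs

### A.1 A priori estimates

By (H1), $\langle\mathbf 1_{|y|<\delta}\rangle\to0$ and $p_n:=\langle\mathbf 1_N\rangle\to p:=\pi((-\infty,0))>0$. The mean $\beta_n$ of the labels in $N$ tends to $\beta$. We also use throughout that $u_{jk}$ is continuous, non-negative, and zero from $\tau_{jk}$ on.

**Lemma 7.**

1. *$\alpha_j^2-\|u_j\|_n^2$ is constant and non-negative.*
2. *$\|r\|_n\le C$, $\int_0^\infty\mathcal D\le C$, $|\dot\alpha_j|\le C\alpha_j$, and $\mu(t)\le2\mu(s)+C(t-s)$ for $s\le t$.*
3. *$\|f^\pm\|_n\le\mu_\pm$ and $-\mu_+\le b\le\mu_-$.*
4. *If $|b|\le C$ on $[0,t]$, then $\int_0^tr_k^2\le C(1+t)$ and $f_k^\pm(t)\le C(R+t)\mu_\pm(t)$ for all $k$.*

*Proof.* (1) The derivative vanishes by (6), and the initial value is non-negative by Bessel's inequality. This also gives $\|f^\pm\|_n\le\sum_{s_j=\pm1}\alpha_j^2\le\mu_\pm$.

(2) We have $\|r(0)\|_n\le\|y\|_n+\mu(0)\le C$ and $\dot L=-\mathcal D$, which give the first three bounds. For the last, use $M_j(t)\le M_j(s)+\int_s^t|\dot\alpha_j|$ and
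$$\sum_j\Big(\int_s^t|\dot\alpha_j|\Big)^2\le(t-s)\int_s^t\mathcal D.$$

(3) The labels are centred, so $\dot b=\kappa(\langle f^-\rangle-\langle f^+\rangle-b)$. The bounds follow because $b(0)=0$ and $\mu_\pm$ are non-decreasing.

(4) Let $V_k=\sum_ju_{jk}^2$. Then $V_k(0)\le R^2\mu(0)=o(1)$ and
$$\dot V_k=2r_k(f_k^+-f_k^-)=2r_k(y_k-b-r_k)\le(y_k-b)^2-r_k^2 .$$
Integrating and using $V_k\ge0$ gives the first bound. It follows that
$$u_{jk}(t)\le R\alpha_j(0)+M_j(t)\int_0^t|r_k|\le C(R+t)M_j(t),$$
which gives the second. ∎

### A.2 Phase 1: proofs of Lemmas 2 and 3

*Proof of Lemma 2.* As long as $t\le T_+$ and $\mu\le e^{-\xi\Lambda}$, Lemma 7 gives
$$|b|+f_k^++f_k^-\le e^{-\xi\Lambda+o(\Lambda)}\le\delta/4 .$$
Hence $|r_k-y_k|\le\delta/4$ and $\dot\alpha_j\le(\rho_j+\delta)\alpha_j$. By (H3), $\mu(t)\le e^{-2\xi\Lambda+o(\Lambda)}$. The threshold $e^{-\xi\Lambda}$ is therefore not attained on $[0,T_+]$, which proves (1).

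If $k\in I_j$ and $s_jy_k\ge\delta$, then $u_{jk}$ increases on $[0,T_+]$. This proves (2) and gives $u_{jk}\ge u_{jk}(0)+(s_jy_k-\delta)A_j$. By Lemma 7(1) and (H3),
$$\alpha_j^2\ge\alpha_j(0)^2-\|u_j(0)\mathbf 1_{s_jy<\delta}\|_n^2+\|(s_jy-\delta)_+\mathbf 1_{I_j}\|_n^2A_j^2\ge c^2\alpha_j(0)^2+(\rho_j-\delta)_+^2A_j^2 .$$
Since $\dot A_j=\alpha_j$, we obtain for $1\le t\le T_+$
$$A_j(t)\ge c\,\alpha_j(0)\max\{t,\ e^{(\rho_j-\delta)(t-1)}\}.$$
This proves (3).

Take $t_1=C\sqrt\Lambda$ if $R$ is bounded, and $t_1=C\ln(R/\delta)$ otherwise. By (H2), $t_1=o(\Lambda)$ and, for $C$ large enough, $A_j(t_1)\ge2R\alpha_j(0)/\delta$ for all $j$. If $s_jy_k\le-\delta$ and $\tau_{jk}>t_1$, then
$$u_{jk}(t_1)\le u_{jk}(0)-\tfrac34\delta A_j(t_1)<0,$$
which is impossible. This proves (4). ∎

*Proof of Lemma 3.* Consider the times $t\le T_-$ at which $\mu_-(t)\le e^{-\xi\Lambda}$. They form an interval containing $[0,T_+]$, on which we now work.

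Before $t_1$, $|b|\le\delta/4$. After $t_1$, $f^+$ vanishes on $N$, so
$$\sqrt{p_n}\,|b|\le\|r\|_n+\|y\|_n+\|f^-\|_n\le C.$$
Lemma 7(3,4) then gives $b_++f_k^-\le e^{-\xi\Lambda+o(\Lambda)}\le\delta/4$.

Let $Z=\{k:|y_k|<\delta\}$ and let $j$ be negative. After $t_1$, $u_j$ is supported in $I_j\cap(N\cup Z)$, and $-r_k\le|y_k|+\delta$ on $N$. Therefore
$$\dot\alpha_j/\alpha_j\le\rho_j+\delta+\|r\mathbf 1_Z\|_n .$$
By Lemma 7(4) and the Cauchy–Schwarz inequality,
$$\int_0^t\|r\mathbf 1_Z\|_n\le C(1+t)\langle\mathbf 1_Z\rangle^{1/2}=o(\Lambda).$$
The growth before $t_1$ is at most $e^{Ct_1}=e^{o(\Lambda)}$. Thus $\alpha_j(t)\le\alpha_j(0)e^{\rho_jt+o(\Lambda)}$, and (H3) gives $\mu_-(t)\le e^{-2\xi\Lambda+o(\Lambda)}$. By continuity, the interval is all of $[0,T_-]$. ∎

### A.3 Phase 2: proofs of Lemmas 4 and 5

*Proof of Lemma 4.* The bound $G\ge f^+$ follows from $M_j\ge\alpha_j$.

For a reached $k$, let $s\le t$ be the last time at which $f_k^+\ge y_k/2$. By (8), $r_k>0$ on $(s,t]$. So $u_{jk}(t)\ge u_{jk}(s)$ for every positive $j$, and
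$$G_k(t)\ge\sum_{s_j=1}\alpha_j(s)u_{jk}(s)\ge y_k/2.$$

Finally, $\|u_j\|_n\le\alpha_j$ and two applications of Cauchy–Schwarz give
$$\langle|r|G\rangle\le\sum_jM_j\alpha_j\|r\mathbf 1_{\{k:\,t<\tau_{jk}\}}\|_n\le\sqrt{\mu\mathcal D}.\qquad∎$$

**Remark 1.** This argument also recovers the convergence proved by Dana et al. (2025) for orthogonal inputs. Freeze $b=0$, and suppose that each label is non-zero and initially active on a neuron of its sign. If $y_k>0$, then $r_k>0$ whenever $f_k^+<y_k/2$. Hence $G_k\ge\min\{y_k/2,f_k^+(0)\}>0$ at all times. The negative labels are symmetric. So $\langle|r|\rangle^2\le C'(1+t)\mathcal D$ for a constant $C'$ depending on the instance. Since $\mathcal D$ is integrable and $L$ is monotone, $L\to0$.

*Proof of Lemma 5.* We may assume that the interval is non-empty. Fix $\zeta\in(0,1)$, to be chosen at the end in terms of $\varepsilon$. Set
$$Q=e^{1/\zeta^2},\qquad \Delta=\frac{8\xi\Lambda}{c\zeta}.$$
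Choose $\xi\le\varepsilon$ so small that $T_++Q\Delta\le(1+\varepsilon)\Lambda/\rho_+$. This time is then at most $T_-$.

*First step: most positive labels are reached.* Let $U$ be the set of $k\in P$ not reached at time $T_++\Delta$. We claim that $\|y\mathbf 1_U\|_n\le\zeta$.

Suppose not, and take $J$ from (H4). For $j\in J$ and $k\in U\cap I_j$, (8) gives $u_{jk}\ge y_kA_j/4$ on $[0,T_++\Delta]$. Hence $\dot A_j=\alpha_j\ge\|u_j\|_n\ge c\zeta A_j/4$ on this interval. By Lemma 2(3),
$$\alpha_j(T_++\Delta)\ge\frac{c\zeta}4A_j(T_+)e^{2\xi\Lambda}\ge\alpha_j(0)e^{(1+\xi)\Lambda-o(\Lambda)} .$$
Summing the squares over $J$ gives $\mu(T_++\Delta)\ge e^{2\xi\Lambda-o(\Lambda)}$. This contradicts the bound $\mu(T_++\Delta)\le2+C\Delta$ from Lemma 7(2).

*Second step: at some time, the residual outside $N$ is small.* On $[T_++\Delta,T_++Q\Delta]$ we have $\mu(t)\le C(t-T_+)$. The integral of $1/(t-T_+)$ over this interval is $\zeta^{-2}$, whereas $\int\mathcal D\le C$. The interval thus contains a time $t_2$ with $(t_2-T_+)\mathcal D(t_2)\le C\zeta^2$. At that time, by Lemma 4 and because $\kappa\ge1$ and $\Delta\to\infty$,
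$$\langle|r|G\rangle\le C\zeta,\qquad\langle r\rangle=o(1). \tag{9}$$

For $k\notin N$, Lemma 3 gives $(r_k)_-\le G_k+2\delta$ and $(r_k)_+\le C$. To bound the positive parts, we split the indices outside $N$ into three groups:

- those with $|y_k|\le\sqrt\zeta$, whose proportion is at most $\pi([-\sqrt\zeta,\sqrt\zeta])+o(1)$;
- those in $U$ with $y_k>\sqrt\zeta$, whose proportion is at most $\zeta$ by the first step;
- the others, which are reached and satisfy $G_k\ge\sqrt\zeta/2$, so that $(r_k)_+^2\le C|r_k|G_k/\sqrt\zeta$.

The negative parts contribute at most $\langle|r|(G+2\delta)\rangle$. With (9), we get at time $t_2$
$$\|r\mathbf 1_{N^c}\|_n^2\le\omega^2+o(1),\qquad\text{where }\ \omega^2=C\big(\sqrt\zeta+\pi([-\sqrt\zeta,\sqrt\zeta])\big). \tag{10}$$

*Third step: the loss pins the bias.* Let $v_n=\langle(y-\beta_n)^2\mathbf 1_N\rangle$. By (7), on $[0,T_-]$,
$$\langle r\mathbf 1_N\rangle=p_n(\beta_n-b)+o(1),\qquad\langle r^2\mathbf 1_N\rangle=v_n+p_n(b-\beta_n)^2+o(1).$$
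The first identity, (9) and (10) give $|b(t_2)-\beta_n|\le\omega/p+o(1)$. The second then gives
$$2L(t_2)\le v_n+\omega^2/p+\omega^2+o(1).$$
The loss is non-increasing and $2L\ge\langle r^2\mathbf 1_N\rangle$. Hence $|b-\beta|\le\sqrt2\,\omega/p+o(1)$ on $[t_2,T_-]$, which contains the interval of the lemma. Since $\pi(\{0\})=0$, we can choose $\zeta$ so that $2\omega/p<\varepsilon$. ∎

### A.4 Phase 3: proof of Lemma 6

Choose $\xi\le\varepsilon/2$ so small that $(1+\xi)/\rho_+<(1-\xi)/\rho_-$. Put $T=(1+\xi)\Lambda/\rho_+$, so that $T_--T\to\infty$. Suppose that $\tau_{jk}>T_-$.

Let $l\in I_j$ satisfy $y_l<y_k-\delta$. By Lemma 2(2), $\tau_{jl}>t_1$. Before $\min(\tau_{jl},T_-)$, (7) gives
$$\dot u_{jl}-\dot u_{jk}=\alpha_j(r_k-r_l)\ge(y_k-y_l-\delta/2)\alpha_j.$$
By Lemma 2(4), for $t_1\le t\le\min(\tau_{jl},T_-)$,
$$u_{jl}(t)\ge(y_k-y_l-\delta/2)A_j(t)-u_{jk}(0)\ge(y_k-y_l-\delta)A_j(t)>0 .$$
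Hence $\tau_{jl}>T_-$, and this bound holds on all of $[t_1,T_-]$. On that interval,
$$\dot A_j\ge\|u_j\|_n\ge\|(y_k-y-\delta)_+\mathbf 1_{I_j}\|_nA_j\ge(c'-\delta)A_j .$$
It follows that $A_j(T_-)/A_j(T)\to\infty$.

On $[0,T]$ we have $|r_k|\le C$. On $[T,T_-]$, Lemma 5 applied with $\xi$ and (7) give $r_k\ge\varepsilon/3$. Therefore
$$u_{jk}(T_-)\le CA_j(T)-\frac\varepsilon3\big(A_j(T_-)-A_j(T)\big)<0,$$
which is impossible. ∎

### A.5 Proof of Theorem 1

Let $g_{jk}=g_j\cdot x_k/\|x_k\|$. These are independent standard Gaussians, and
$$u_{jk}(0)/\alpha_j(0)=\sqrt n\,(g_{jk})_+/\|g_j\|.$$
Consider the following events, none of which involves $\lambda$. Here $c_0>0$ depends only on $\pi$ and $\varepsilon$.

- **(E1)** Before centring, the empirical mean and distribution function of the labels are within $n^{-1/4}$ of those of $\pi$. By the Hoeffding and Dvoretzky–Kiefer–Wolfowitz inequalities, this fails with probability at most $4e^{-c_0\sqrt n}$.
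- **(E2)** For all $j$, $d/2\le\|g_j\|^2\le2d$ and $\sum_k(g_{jk})_+^2\le\frac34\|g_j\|^2$. Complete the normalised inputs to an orthonormal basis, and apply Bernstein's inequality to the squared positive and negative parts of the coordinates. Since $d\ge n$, the failure probability is at most $Cme^{-c_0n}$.
- **(E3)** $\max_{j,k}g_{jk}\le2\sqrt{\ln mn}$. This fails with probability at most $1/(mn)$.
- **(E4)** For all $j$ and all $\varphi\in\{y_+^2,\ y_-^2,\ (\beta+\varepsilon-y)_+^2\}$, we have $|\langle\varphi\mathbf 1_{I_j}\rangle-\langle\varphi\rangle/2|\le K^{-1/4}$. By Hoeffding's inequality, this fails with probability at most $6me^{-c_0n/\sqrt K}$.
- **(E5)** Every $k$ belongs to $I_j$ for at least $m/5$ positive neurons. This fails with probability at most $ne^{-m/200}$.

If $K$ is large, $n\ge K$ and $K\ln n\le m\le e^{n/K}$, these probabilities sum to at most $1/n$.

Suppose that the theorem fails for every integer $K$. By Lemma 1, for each large $K$ there is an instance satisfying (E1)–(E5) and (4), with a flow along which some example with label in $[\beta+\varepsilon,-\varepsilon]$ does not die. We check that this sequence is regular, with $\rho_\pm^2=\frac12\mathbb EY_\pm^2$.

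Event (E1) gives (H1). By (E4), $\rho_j=\rho_{s_j}+o(1)$ uniformly in $j$, and with (E2) this gives (H3). By (E2), (E3) and (4),
$$R\le3\sqrt{\ln mn},\qquad \Lambda\ge\tfrac K2\ln\ln mn,$$
so (H2) holds.

For (H4), event (E5) gives
$$\sum_{s_j=1}\|y_+\mathbf 1_{U\cap I_j}\|_n^2\ge\frac m5\|y_+\mathbf 1_U\|_n^2 .$$
Each term is at most $\|y_+\mathbf 1_U\|_n^2$, so at least $m/10$ terms are at least a tenth of that value. By (E2), the corresponding neurons satisfy $\sum\alpha_j(0)^2\ge\mu(0)/40$.

Now let $y_k\in[\beta+\varepsilon,-\varepsilon]$. Lemma 2(4) gives $\tau_{jk}<\infty$ for every positive $j$. For negative $j$, (E4) gives
$$\|(y_k-y)_+\mathbf 1_{I_j}\|_n^2\ge\tfrac12\mathbb E(\beta+\varepsilon-Y)_+^2-o(1).$$
The expectation is positive because $\mathbb P(Y\le\beta)>0$. Lemma 6 thus gives $\tau_{jk}<\infty$. For large $K$ every such example dies, which is a contradiction. ∎

### A.6 Proofs of Theorem 2 and Corollary 1

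*Proof of Theorem 2.* Fix a draw satisfying Assumption 2 with all $g_{jk}\ne0$. Take any sequence $\lambda\to0$ and any corresponding flows. By Lemma 1, it suffices to show that example $k$ dies for all but finitely many terms.

This sequence is regular, with $\pi$ the empirical law of the labels and $\rho_\pm=\|y_\pm\|_n$. Indeed, $R$ is constant. The second part of (H3) holds for small $c$, because $g_j$ has a non-zero coordinate along an input whose label has sign $s_j$. The positive neuron of Assumption 2 provides (H4).

Lemma 2(4) handles the positive neurons. Lemma 6 handles the negative neurons initially active on a label smaller than $y_k$. It remains to consider a negative neuron with $I_j\subseteq\{l:y_l\ge y_k\}$.

Since $y_k>\beta$, some $l$ has $y_l<y_k$, and then $l\notin I_j$. By Lemma 7(1), at all times
$$\alpha_j(t)\ge\alpha_j(0)\,|g_{jl}|/\|g_j\| . \tag{11}$$

Let $S$ be the left side of (5), so that $\rho_j\le S/\sqrt n$. Put $T=(1+\xi)\Lambda/\rho_+$ and $q=y_k-\beta-2\xi$. Since $\gamma=\rho_+/\rho_-$, condition (5) lets us fix $\xi$ so small that $q>0$ and $ST-q(T_--T)$ is a negative multiple of $\Lambda$.

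Suppose that $\tau_{jk}>T_-$. On $[T,T_-]$, $u_j$ is supported on labels in $[y_k,0)$. Their residuals are at least $q$, by Lemma 5 and (7). In particular $u_{jk}$ is strictly decreasing, so $u_j\ne0$ on $[T,T_-)$. Using $\langle u_j\rangle\ge\|u_j\|_n/\sqrt n$, we get from (6)
$$\frac{d}{dt}\ln\big(\alpha_j+\|u_j\|_n\big)=-\frac{\langle ru_j\rangle}{\|u_j\|_n}\le-\frac q{\sqrt n}.$$
Combining this with the bound of Lemma 3 at time $T$ gives
$$\ln\frac{\alpha_j(T_-)}{\alpha_j(0)}\le\frac{ST-q(T_--T)}{\sqrt n}+o(\Lambda)\longrightarrow-\infty .$$
This contradicts (11). ∎

*Proof of Corollary 1.* Write $y_k=Z_k-\bar Z$ with independent standard Gaussians $Z_k$. The derivative of $z|z|$ is Lipschitz, so
$$\|y_+\|^2-\|y_-\|^2=\sum_ky_k|y_k|=\sum_k\big(Z_k|Z_k|-2\,\mathbb E|Z_1|\,Z_k\big)+O_{\mathbb P}(1).$$
The summands are centred and have positive variance. By the central limit theorem, after replacing $y$ by $-y$ if needed, $\gamma-1\ge n^{-2/3}$ with probability tending to one. Also $\beta\to-\sqrt{2/\pi}$ in probability, where $\pi$ now denotes the numerical constant.

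By a union bound over a grid, with probability tending to one every subinterval of $[-1,1]$ of length $C\ln n/n$ contains some $Z_k$. Since $\bar Z\to0$, the two negative labels closest to zero are $O(\ln n/n)$. They are almost surely distinct and satisfy (5) for large $n$. The conclusion follows from (2). ∎

## B From gradient flow to gradient descent

*Proof of Lemma 1.* Let $\tau^\eta_{jk}$ be $\eta$ times the first iteration at which $w_j\cdot x_k\le0$. This pre-activation is constant afterwards. Gradient descent is therefore the Euler scheme for (1) with switching times $\tau^\eta$.

Suppose that example $k$ survives along a sequence $\eta\to0$. Pass to a subsequence along which $\tau^\eta_{jk}=\infty$ for a fixed $j$, and all switching times converge in $[0,\infty]$.

Interpolate the iterates linearly, and stop them when they leave a ball centred at $\theta^0$. The stopped paths are uniformly Lipschitz, so a further subsequence converges locally uniformly. Until it reaches the boundary of the ball, the limit solves (1) with the limiting switching times, by dominated convergence. The sign conditions also pass to the limit.

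Any such solution satisfies $\dot L=-\|\dot\theta\|^2$, hence $\|\theta^t-\theta^0\|^2\le tL(\theta^0)$. The exit times thus tend to infinity with the radius. A diagonal extraction gives a gradient flow on $[0,\infty)$ with $\tau_{jk}=\infty$, contrary to the hypothesis. ∎
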